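# On Consensusability of Linear Interconnected Multi-Agent Systems of Unprescribed Size and the Halting Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear interconnected multi-agent system (LIMAS) consists of identical subsystems coupled through a physical graph and a communication graph. If the two Laplacians commute, consensus is governed by matrices of the size of one subsystem. We show that, without commutation and with the number of agents left free, two basic existence questions are equivalent to the halting problem. Both results concern undirected weighted graphs and single-input subsystems of a fixed, large order. The first question is whether given subsystem matrices and a given gain yield consensus on some pair of graphs. In the second, the gain is a design variable: we ask whether some number of copies of a given physical cluster is consensusable over some communication graph of given eigenratio. Consequently, the search for a consensus network cannot be reduced to blocks of computably bounded size. Moreover, no computable necessary condition in terms of the subsystem matrices, the cluster spectrum, and the eigenratio is tight.

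## I. Introduction

A multi-agent system is consensusable if a protocol from a given class makes its agents agree asymptotically. For identical linear agents that interact only by communication, the question separates into one about a single agent and one about a graph. The work [1] carries out this separation in continuous time. In discrete time, [2] compares the product of the unstable eigenvalues of the agent with the eigenratio of the Laplacian.

Physical couplings add a second graph. Turan, Xu, and Ferrari-Trecate [3] derive necessary conditions and sufficient conditions for the resulting linear interconnected multi-agent systems (LIMASs), in terms of the subsystem matrices and the two spectra. Except for scalar subsystems, they assume that the Laplacians commute, and they leave the removal of this assumption open.

The same obstacle appears in synchronization theory. For one graph, the master stability function [4] tells whether a given node can be synchronized by any network, and by which ones. Sorrentino [5] identifies its extension to two graphs as an outstanding problem and solves it in three special cases. Later works use simultaneous block diagonalization [6], keep the modes coupled [7], or assume simultaneous triangularizability [8]. They leave open whether some other finite test could replace diagonalization.

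In this paper, we show that no algorithm can tell whether a suitable network exists. The contributions are as follows. First, we show how one single-input subsystem can force two Laplacians to encode an approximate solution of a system of quadratic matrix equations. Second, we prove that it is undecidable whether a given subsystem and gain reach consensus on some pair of undirected weighted graphs (Theorem 3). Third, we prove undecidability when the gain is free, the physical graph consists of copies of a given cluster, and the communication eigenratio is prescribed (Theorem 4). In both theorems the subsystem order is an absolute constant and the number of agents is not prescribed.

Related negative results in control concern switched systems [9], restricted classes of formulas for simultaneous stabilization [10], or the hardness of decidable problems such as static output feedback [11], [12]. Here every closed loop is linear and time invariant. Our source of undecidability is the strengthening of MIP\* = RE [13] by Bowen, Chapman, and Vidick [14]. Storing an instance in the parameters of a system of fixed size is an idea used in [15], [16]. Our inertia argument is a matrix relative of parity interlacing [17].

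Section II states the problems. Section III constructs a system of matrix equations, and Section IV builds it into a subsystem. Section V contains the results on LIMASs, and Section VI concludes.

### A. Notation

We write $\|\cdot\|$ for the spectral norm, $\|\cdot\|_\infty$ for the largest absolute row sum, $|\cdot|$ for the entrywise absolute value, and $\rho$ for the spectral radius. The closed unit disk is $\mathbb D$, and $\Pi=I-\mathbf 1\mathbf 1^\top/N$. If $W$ is symmetric and $W\mathbf 1=0$, then $\tilde W$ is its restriction to $\mathbf 1^\perp$. Graphs are undirected with positive edge weights, and $m\mathcal H$ denotes $m$ disjoint copies of $\mathcal H$.

The symbol $O(x)$ stands for a quantity of norm at most $Cx$. Here $C$ is computable from the data fixed before $x$ and does not depend on the order of any unknown matrix.

### B. Preliminaries on nonlocal games and computability

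A nonlocal game has finitely many questions and answers, a distribution on pairs of questions, and a rule that accepts or rejects each pair of answers. Number the question–answer pairs $0,\dots,s-1$, so that those with question $x$ form an interval $\mathcal J_x$. Let $p_{jl}$ be the probability of the two questions in $(j,l)$. Write $j\sim l$ if $p_{jl}>0$ and the two answers are rejected.

A (synchronous) *strategy* is a family of orthogonal projections $P_j$ on a nonzero finite-dimensional space, with $\sum_{j\in\mathcal J_x}P_j=I$ for all $x$. It loses with probability $\sum_{j\sim l}p_{jl}\operatorname{tr}(P_jP_l)$, where the trace is normalized.

**Fact 1** ([14, Theorem 1.1]). *An algorithm maps each Turing machine $\mathfrak M$ to a game with the following properties. If $\mathfrak M$ halts, some strategy loses with probability zero, and each of its projections is a product of commuting matrices $(I\pm U)/2$, with $U$ a symmetric signed permutation matrix. Otherwise, every strategy loses with probability at least $1/2$.*

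Since $\operatorname{tr}(P_jP_l)=\operatorname{tr}\big((P_jP_l)^*P_jP_l\big)$, we obtain:

- **G1.** If $\mathfrak M$ halts, a real strategy satisfies $\|P_j\|_\infty\le1$ for all $j$, and $P_jP_l=0$ for $j\sim l$.
- **G2.** Otherwise, every strategy has $\|P_jP_l\|>1/(2s)$ for some $j\sim l$.

**Fact 2** ([18]). *Let $\mathbb F$ be a finitely generated free group. The norm of an element of $\mathbb Q[\mathbb F]$ in the full group $C^*$-algebra $C^*(\mathbb F)$, that is, the supremum of its norms in all unitary representations, is computable to any accuracy.*

We also use the decidability of the first-order theory of the reals [19].

## II. Problem Formulation

Following [3], consider $N\ge2$ subsystems
$$
x_i^+=Ax_i+A_p\sum_j a_{ij}(x_j-x_i)+Bu_i,\qquad u_i=K\sum_j b_{ij}(x_i-x_j),
$$
with $x_i\in\mathbb R^n$ and $u_i\in\mathbb R$. The weights $a_{ij}$ and $b_{ij}$ define the physical graph $\mathcal G_p$ and the connected communication graph $\mathcal G_c$, with Laplacians $\mathcal L_p$ and $\mathcal L_c$. The eigenratio is $\gamma_c=\lambda_{\max}(\tilde{\mathcal L}_c)/\lambda_{\min}(\tilde{\mathcal L}_c)$.

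The LIMAS *reaches consensus* if $x_i-x_j\to0$ for all $i,j$ and all initial states. Equivalently [3], $M(\tilde{\mathcal L}_p,\tilde{\mathcal L}_c)$ is Schur stable, where
$$
M(X,L)=I\otimes A-X\otimes A_p+L\otimes BK .
$$
It is *consensusable* if this holds for some $K$.

**Problem 1.** Given rational $A,A_p,B,K$, decide whether consensus is reached for some $N\ge 2$ and some graphs $\mathcal G_p,\mathcal G_c$.

**Problem 2.** Given rational $A,A_p,B$, a connected graph $\mathcal H$ with rational weights, and a rational $\gamma\ge1$, decide whether the LIMAS with $\mathcal G_p=m\mathcal H$ is consensusable for some $m\ge1$ and some $\mathcal G_c$ with $\gamma_c=\gamma$.

**Remark 1.** For fixed $N$, both problems are decidable by [19]. Their positive instances are therefore recursively enumerable. Problem 1 is also decidable if the Laplacians must commute. Indeed, consensus then implies that some matrix $A-\lambda A_p+\mu BK$ with $\lambda\ge0$ and $\mu>0$ is Schur stable, so two agents suffice. For $\gamma=1$, Problem 2 is a finite simultaneous stabilization problem and is decidable as well.

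For fixed $B$, define the *loop polynomials* of a pair $(\mathsf A,K)$ by
$$
a(w)=\det(I-w\mathsf A),\qquad b(w)=wK\operatorname{adj}(I-w\mathsf A)B .
$$
Let $M=\operatorname{diag}(\mathsf A_1,\dots,\mathsf A_d)+Z\otimes BK$, and collect the loop polynomials of the pairs $(\mathsf A_i,K)$ in diagonal matrices $a(w),b(w)$. Since $Z\otimes BK=(I\otimes B)Z(I\otimes K)$, Sylvester's determinant identity gives
$$
\det(I-wM)=\det\big(a(w)-b(w)Z\big). \tag{1}
$$
Thus $M$ is Schur stable if and only if (1) has no zero in $\mathbb D$.

## III. A System of Matrix Equations of Fixed Size

The games in Fact 1 grow with $\mathfrak M$. To keep the subsystem order fixed, we first move this growth into the coefficients of a fixed number of equations.

**Theorem 1.** *There are absolute constants $r,\bar e,C_O$ and an algorithm that maps $\mathfrak M$ to rationals $c^e_{uv}$ and $\varepsilon_0>0$ with the following properties. Consider the equations*
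$$
\sum_{u,v=1}^r c^e_{uv}O_uO_v=0,\qquad e=1,\dots,\bar e, \tag{2}
$$
*in real orthogonal matrices $O_1=I,O_2,\dots,O_r$ of a common order.*

1. *If $\mathfrak M$ halts, there is a solution of even order with $\|O_u\|_\infty,\|O_u^\top\|_\infty\le C_O$.*
2. *Otherwise, for all such matrices of any order, some left-hand side of (2) has norm greater than $\varepsilon_0$.*

*Proof.* *Step 1: the equations.* Let $T=s(s+1)$. The map $(j,l)\mapsto j(s+1)+ls$ identifies $\mathbb Z_s\times\mathbb Z_{s+1}$ with $\mathbb Z_T$. Using the representatives $0\le j<s$ and $0\le l\le s$, define three $T$-periodic binary sequences:

- $\iota_1=1$ exactly when $j=l$;
- $\iota_2=1$ exactly when $l<s$ and $j\sim l$;
- $\iota_3=1$ exactly when $j$ is the last element of its interval $\mathcal J_x$.

The numbers $\theta_i=\sum_{t\ge0}3^{-t-1}\iota_i(t)$ are rational.

Take orthogonal unknowns $U,V$ and symmetric unknowns $X,E,E',P,P',\Sigma,J_i,\Theta_i$, for $i=1,2,3$. Abbreviate $G=UV$. We require that $UV=VU$, that every symmetric unknown commutes with $X$, that $E,E',P,P',J_i$ are idempotent, and that
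$$
XE=0,\qquad UXU^\top=X-\tfrac1TI+E,\qquad VXV^\top=X-\tfrac sTI+E', \tag{3}
$$
$$
U^\top\Theta_iU=3\Theta_i-J_i,\qquad \Theta_iE=\theta_iE, \tag{4}
$$
$$
VP=PV,\qquad GP'=P'G,\qquad J_1(P-P')=0,\qquad J_2PP'=0, \tag{5}
$$
$$
J_3(\Sigma-I)=0,\qquad G^\top(\Sigma-P)G=\Sigma-J_3. \tag{6}
$$

Replace each symmetric unknown by $\frac s2(W+W^{-1})$, with its own orthogonal unknown $W$, and expand. Then introduce an unknown for each inverse and each prefix of a word that occurs, with defining equations $O_uO_v-O_{u'}O_1=0$. The result has the form (2), and only its coefficients depend on $\mathfrak M$.

*Step 2: the halting case.* Take the strategy in G1, and one copy of its space for each $t\in\{0,\dots,T-1\}$. Let $U$ be the cyclic shift $t\mapsto t+1$, and let $V=U^s$. Then $G$ increments $j$ and $V$ increments $l$. The symmetric unknowns are block diagonal, with the following blocks at $t=(j,l)$:

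- $X=(t/T)I$, while $E$ and $E'$ are the indicators of $t=0$ and $t<s$;
- $J_i=\iota_i(t)I$ and $\Theta_i=\sum_{u\ge0}3^{-u-1}\iota_i(t+u)I$;
- $P=P_j$ and $P'=P_l$, with $P_s=0$;
- $\Sigma$ is the sum of the $P_{j'}$ with $j'\le j$ in the interval of $j$.

Substitution verifies all the equations. Each symmetric unknown $S$ satisfies $\|S\|_\infty\le s$. Double the space and put
$$
W=\begin{bmatrix}S/s&-C\\ C&S/s\end{bmatrix},\qquad C=(I-S^2/s^2)^{1/2}.
$$
This matrix is orthogonal, and $\frac s2(W+W^\top)=S\oplus S$. The binomial series gives $\|C\|_\infty\le2$. Each $O_u$ is thus a product of boundedly many matrices with absolute row and column sums at most $3$. This proves part 1.

*Step 3: exact operator solutions.* Consider any solution of (2) by unitary operators on a nonzero Hilbert space, with transposes read as adjoints. Let $\Lambda$ be the spectrum of $TX$, and $\Lambda'$ its spectrum on $\ker E$. By (3),
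$$
\Lambda\setminus\{0\}\subseteq\Lambda'\subseteq\Lambda,\qquad \Lambda'-1\subseteq\Lambda\subseteq(\Lambda'-1)\cup\{T-1\}.
$$
Since $\Lambda$ is bounded, it consists of nonnegative integers. It follows that $0\notin\Lambda'$ and $\max\Lambda=T-1$.

Let $E_t$, $t\in\mathbb Z_T$, be the spectral projections of $TX$. Then $E=E_0$, and (3) gives $UE_tU^{-1}=E_{t+1}$. On the range of $E_t$, the operator $TX-sI+TE'$ can only take the values $t-s$ and $t-s+T$. Exactly one of them lies in $\{0,\dots,T-1\}$, so $VE_tV^{-1}=E_{t+s}$. In particular, conjugation by $U^{\pm1}$ or $V^{\pm1}$ preserves the commutant of $X$.

Iterating (4) gives $\Theta_i=\sum_{t\ge0}3^{-t-1}U^{-t}J_iU^t$, and hence
$$
\sum_{t\ge0}3^{-t-1}\big(U^{-t}J_iU^t-\iota_i(t)I\big)E=0 .
$$
Up to sign, the operator multiplying $3^{-t-1}$ is a projection, so its norm is $0$ or $1$. A first nonzero term would outweigh all later ones together. Therefore $J_iE_t=\iota_i(t)E_t$.

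For integers $j,l$, the map $\Phi_{jl}(S)=G^{-j}V^{-l}SV^lG^jE$ is a $*$-homomorphism on the commutant of $X$. It sends $J_i$ to $\iota_i(j,l)E$. By the first two equations in (5), the projection $Q_j=\Phi_{jl}(P)$ does not depend on $l$, and $\Phi_{jl}(P')$ does not depend on $j$. The third equation gives $\Phi_{jl}(P')=Q_l$ for $0\le l<s$. The fourth gives $Q_jQ_l=0$ for $j\sim l$.

With $\Sigma_j=\Phi_{j0}(\Sigma)$, equations (6) give $\Sigma_{j+1}=\Sigma_j-\iota_3(j,0)E+Q_{j+1}$, and $\Sigma_j=E$ whenever $\iota_3(j,0)=1$. Summing over an interval yields $\sum_{j\in\mathcal J_x}Q_j=E$. Consequently, the operators
$$
\hat Q_j=\sum_{t=0}^{T-1}U^tEG^{-j}PG^jEU^{-t}
$$
are projections that sum to $I$ over each $\mathcal J_x$ and satisfy $\hat Q_j\hat Q_l=0$ for $j\sim l$.

*Step 4: the tolerance.* Let $\mathbb F$ be the free group on $O_2,\dots,O_r$. Regard $H_x=\sum_{j\in\mathcal J_x}j\hat Q_j$ as a self-adjoint element of $\mathbb Q[\mathbb F]$. Let $\ell_j$ be the Lagrange polynomial of $j$ for the nodes in its interval. By Step 3, the elements
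$$
\prod_{j\in\mathcal J_x}(H_x-j),\qquad \ell_j(H_x)\ell_l(H_y)\quad(j\in\mathcal J_x,\ l\in\mathcal J_y,\ j\sim l) \tag{7}
$$
vanish at every unitary solution of (2).

Suppose that they all have norm at most $\varepsilon_1<1$ at some orthogonal matrices. Then each eigenvalue of $H_x$ lies within $\varepsilon_1^{1/s}$ of $\mathcal J_x$. Assigning it to a nearest node gives spectral projections $P_j=\ell_j(H_x)+O(\varepsilon_1^{1/s})$, which form a strategy. Fix a rational $\varepsilon_1>0$ so small that $\|P_jP_l\|\le1/(2s)$ follows for all $j\sim l$.

Let $q_e$ be the left-hand sides of (2). The quotient of $C^*(\mathbb F)$ by the closed ideal that they generate is either zero or faithfully represented on a Hilbert space. Each element $q$ of (7) therefore belongs to this ideal. Hence $q$ is a limit of finite sums $\sum_i z_ig_iq_{e_i}g_i'$ with $g_i,g_i'\in\mathbb F$. Conjugation of coefficients is isometric, so the $z_i$ can be taken real, and then rational.

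By Fact 2, a search finds such a sum within $\varepsilon_1/2$ of $q$. Choose $\varepsilon_0$ so that $\varepsilon_0\sum_i|z_i|\le\varepsilon_1/2$ for each $q$. If all $q_e$ have norm at most $\varepsilon_0$ at some orthogonal matrices, then all elements (7) have norm at most $\varepsilon_1$ there. By G2, $\mathfrak M$ halts. ∎

## IV. Testing Matrix Equations With a Single Input

We now turn (2) into a stability requirement of the form (1). The unknowns become blocks of the communication Laplacian between eigenspaces of the physical one.

### A. Tests on block matrices

Introduce four *outer sectors* $0,\mathsf L,\mathsf R,\mathsf H$, and $r^2$ *inner sectors* $uv$ with $1\le u,v\le r$. Number these $k=r^2+4$ sectors by $\mathcal I=\{0,\dots,k-1\}$, keeping the label $0$. A *block matrix* is a real symmetric matrix $Y=(Y_{il})_{i,l\in\mathcal I}$ of positive order. Its sectors may have any sizes, including zero.

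A *test* is a pair $(S,c)$, where $S\subseteq\mathcal I$ and $c\in\mathbb Q^k$ vanishes on $S$. Put $V=\mathcal I\setminus S$, $C=\operatorname{diag}(c_iI)_{i\in V}$, and $\bar c=\sum_ic_i$. The *residual* of the test is
$$
R(Y)=Y_{SS}+Y_{SV}(I-CY_{VV})^{-1}CY_{VS}-\bar cI .
$$
With $\mathbf e_i$ the unit vectors of $\mathbb Q^k$, we use the following tests.

- **T1.** $(S,0)$, for $S$ the set of outer sectors and for $S$ the set of inner sectors.
- **T2.** $(\{o\},\mathbf e_{uv})$ and $(\{uv\},\mathbf e_o)$ for $o\in\{\mathsf L,\mathsf R,\mathsf H\}$, and $(\{0\},\mathbf e_{11})$.
- **T3.** $(\{\mathsf L,\mathsf H\},\mathbf e_{uv}-\mathbf e_{u1})$, $(\{\mathsf H,\mathsf R\},\mathbf e_{uv}-\mathbf e_{1v})$, and $(\{\mathsf L,\mathsf R\},\mathbf e_{u1}-\mathbf e_{1u})$.
- **T4.** $(\{\mathsf L,\mathsf R\},\sum_{u,v}c^e_{uv}\mathbf e_{uv})$ for each $e$.

We say that $Y$ *passes with tolerance* $\varepsilon$ if all these residuals are defined and have norm at most $\varepsilon$. Let $c_{\max}$ be the largest $|c_i|$ in the list.

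**Lemma 1.** *One can compute a positive rational $\varepsilon\le1/(4c_{\max})$ such that, if $\mathfrak M$ does not halt, no block matrix with $\|Y\|\le8k$ passes with tolerance $2\varepsilon$.*

*Proof.* Suppose that $Y$ does. In each test, both $S$ and the support of $c$ consist of sectors of one kind. Hence T1 implies
$$
R(Y)=\sum_ic_i(Y_{Si}Y_{iS}-I)+O(\varepsilon). \tag{8}
$$
For small $\varepsilon$, T2 shows that all sectors other than $0$ have a common size, which is at least the size of sector $0$. This common size is therefore positive. By polar decomposition, each $Y_{o,uv}$ with $o\in\{\mathsf L,\mathsf R,\mathsf H\}$ is within $O(\varepsilon)$ of an orthogonal matrix.

Change orthonormal bases in the inner sectors, and then in $\mathsf L$ and $\mathsf R$, so that $Y_{\mathsf H,uv}$, $Y_{\mathsf L,11}$, and $Y_{11,\mathsf R}$ equal $I+O(\varepsilon)$. Choose orthogonal matrices $O_u=Y_{\mathsf L,u1}+O(\varepsilon)$, with $O_1=I$. The three families in T3 give, in turn and up to $O(\varepsilon)$,
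$$
Y_{\mathsf L,uv}=O_u,\qquad Y_{uv,\mathsf R}=Y_{1v,\mathsf R},\qquad Y_{1u,\mathsf R}=O_u .
$$
By T4, the left-hand sides of (2) are $O(\varepsilon)$. For small $\varepsilon$, this contradicts Theorem 1. ∎

In the halting case we need actual graphs, whose weights are nonnegative. Given rationals $0=\lambda_0<\dots<\lambda_{p-1}$, let $\mathcal H$ be the graph on $p$ nodes with Laplacian $\sum_{i=1}^{p-1}(\lambda_i-\lambda_{i-1})\Pi_i$. Here $\Pi_i$ projects orthogonally onto the zero-sum vectors supported on the first $p-i+1$ nodes.

Each $\Pi_i$ is the Laplacian of a clique, and their ranges are nested. Thus $\mathcal H$ is connected, has rational weights, and has eigenvalues $\lambda_i$. Let $\phi_i$ be orthonormal eigenvectors, with $\phi_0=\mathbf 1/\sqrt p$. Define
$$
\sigma=12C_Ok^3/\varepsilon,\qquad \omega=4C_Ok^3\sigma,\qquad D=\operatorname{diag}(\sigma_iI)_{i\in\mathcal I},
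$$
where $\sigma_0=\sigma$ and $\sigma_i=1$ for $i\ne0$.

**Lemma 2.** *Suppose that $\mathfrak M$ halts and $p\in\{k,k+1\}$. There are an even $m$ and a symmetric $W$ of order $N=pm$ such that:*

1. *$W\mathbf 1=0$, $\|W\|\le\omega$, and every entry of $W$ is at most $2\omega/N$.*
2. *For $\mathcal G_p=m\mathcal H$, take the $\lambda_i$-eigenspace of $\tilde{\mathcal L}_p$ as sector $i$. Then $\tilde W=DYD$ if $p=k$, and $\tilde W=DYD\oplus0$ if $p=k+1$. Here $\|Y\|\le k$, and $Y$ passes with tolerance $\varepsilon/6$.*

*Proof.* Take the solution from Theorem 1, of order $m$. Define a block matrix $Y^\circ$ by
$$
Y^\circ_{\mathsf H,uv}=Y^\circ_{0,11}=I,\qquad Y^\circ_{\mathsf L,uv}=O_u,\qquad Y^\circ_{uv,\mathsf R}=O_v,
$$
by symmetry, and by zeros elsewhere. Then (8) holds without an error term, all residuals vanish, and $\|Y^\circ\|\le k-1$. Put $\bar Y=\sum_{i,l}|Y^\circ_{il}|$, which is symmetric with $\|\bar Y\|_\infty\le C_Ok^2$, and let
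$$
W_0=\sum_{i,l\in\mathcal I}\sigma_i\sigma_l\,\phi_i\phi_l^\top\otimes Y^\circ_{il}-\sigma\,\mathbf 1\mathbf 1^\top\otimes\bar Y .
$$
Since $Y^\circ_{00}=0$, every nonzero term has $\sigma_i\sigma_l\le\sigma$. Hence $W_0\le0$ entrywise and $\|W_0\|_\infty\le\omega$. Let $z_i\in[-\omega,0]$ be its row sums. The entries of $W=\Pi W_0\Pi$ are
$$
(W_0)_{ij}-\frac{z_i+z_j}N+\frac1{N^2}\sum_lz_l\le\frac{2\omega}N,
$$
which proves part 1.

The second term of $W_0$ acts only on sector $0$. Thus $Y$ arises from $Y^\circ$ by setting the block $(0,0)$ to $-p\bar Y/\sigma$ and compressing sector $0$ to $\mathbf 1_m^\perp$. That block has norm at most $\varepsilon/6$. Sector $0$ affects only the outer test in T1 and the last test in T2, and both residuals have norm $\|Y_{00}\|$. ∎

### B. A path that performs the tests

The next lemma extracts inequalities from invertibility alone.

**Lemma 3.** *Let $G(t),H(t)$ be continuous real symmetric matrices on $[t_0,t_1]$. Suppose that $I-G(t)H(t)$ is always invertible and that $\|G(t_0)\|\,\|H(t_0)\|<1$. If $G(t_1)\succ0$, then $H(t_1)\prec G(t_1)^{-1}$. If $G(t_1)\prec0$, then $H(t_1)\succ G(t_1)^{-1}$.*

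*Proof.* The symmetric matrix $\begin{bmatrix}G&I\\I&H\end{bmatrix}$ is invertible exactly when $I-GH$ is, so its inertia is constant. Scaling $G(t_0)$ and $H(t_0)$ to zero shows that it has equally many positive and negative eigenvalues. At $t_1$, it is congruent to $G\oplus(H-G^{-1})$. ∎

Consider points $(\alpha_i,\beta_i)_{i\in\mathcal I}\in\mathbb R^{2k}$, with base point $\alpha_i=1$, $\beta_i=0$. The *loop* of a test $(S,c)$ with *width* $\epsilon$ starts at the base point and has three stages:

1. Move $\beta$ linearly from $0$ to $c$.
2. Set $(\alpha_i,\beta_i)=(1+\bar c\tau,\tau)$ for $i\in S$, and move $\tau$ linearly from $0$ to $1/\epsilon$, then to $-1/\epsilon$, and back to $0$.
3. Reverse stage 1.

Let the path $\chi(t)$, $t\in[0,1]$, run through the loop of $(\mathcal I,0)$ with width $6k$, and then through the loops of T1–T4 with width $\varepsilon$. Its vertices are $\chi_0,\dots,\chi_\nu$, where $\nu$ is an absolute constant. Its $j$th *disk* is $\{\chi_{j-1}+h(\chi_j-\chi_{j-1}):h\in\mathbb D\}$.

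A pair of diagonal matrices $(\alpha,\beta)$ is *$\delta$-close* to a point if, for every $i$, their entries in sector $i$ are within $\delta$ of the coordinates $\alpha_i,\beta_i$ of that point.

**Lemma 4.** *One can compute a rational $\delta\in(0,1)$ such that the following hold.*

1. *Let $Y$ pass with tolerance $\varepsilon/6$, with $\|Y\|\le k$, and let $\|Y'-Y\|\le\delta$. Then $\alpha-\beta Y'$ is invertible for every complex pair $(\alpha,\beta)$ that is $\delta$-close to a point of a disk.*
2. *Let $(\alpha(t),\beta(t))$ be real, continuous, and $\delta$-close to $\chi(t)$, with $\beta(0)=0$. Let $Y(t)$ be a continuous family of block matrices with $\|Y(t)-Y(0)\|\le\delta$. If $\alpha(t)-\beta(t)Y(t)$ is always invertible, then $\|Y(0)\|\le8k$ and $Y(0)$ passes with tolerance $2\varepsilon$.*

*Proof.* 1) Take a point of a disk in the loop of $(S,c)$. The $VV$ block of $\alpha-\beta Y$ is $I-hCY_{VV}$, with $|h|\le2$. This matrix is block triangular with respect to the support of $c$. By T1, its diagonal blocks are within $1/2$ of $I$.

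Its Schur complement in $\alpha-\beta Y$ is $I$ in stages 1 and 3, and $I-\tau R(Y)$ in stage 2. For a loop of width $\epsilon$ we have $|\tau|\le3/\epsilon$ and $\|R(Y)\|\le\epsilon/6$. Hence $(\alpha-\beta Y)^{-1}$ has a computable norm bound that is independent of its order. Perturbations of size $O(\delta)$ therefore preserve invertibility for small $\delta$.

2) On the first loop, apply Lemma 3 with $G=\alpha^{-1}\beta$ and $H=Y(t)$, noting that $G(0)=0$. At the two extreme values of $\tau$ we have $G=\pm I/(6k)+O(\delta)$. Thus $Y(t)\preceq7kI$ at one of these times and $Y(t)\succeq-7kI$ at the other. It follows that $\|Y(t)\|\le8k$ for all $t$.

Now consider stage 2 of a test $(S,c)$, treating T1 first. Put $G_V=\alpha_V^{-1}\beta_V=C+O(\delta)$. The matrix $I-G_VY_{VV}(t)$ has a bounded inverse, either because $c=0$ or because T1 has already been established. Therefore
$$
H(t)=Y_{SS}+Y_{SV}(I-G_VY_{VV})^{-1}G_VY_{VS}-\bar cI=R(Y(0))+O(\delta).
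$$
This matrix is symmetric, since $(I-G_VY_{VV})^{-1}G_V=G_V(I-Y_{VV}G_V)^{-1}$.

The Schur complement of the $VV$ block in $\alpha-\beta Y$ equals
$$
(\alpha_S-\bar c\beta_S)(I-GH),\qquad G=(\alpha_S-\bar c\beta_S)^{-1}\beta_S=\tau I+O(\delta).
$$
Hence $I-GH$ is invertible throughout the stage, and $\|G\|\,\|H\|=O(\delta)$ at its start. Lemma 3, applied at $\tau=\pm1/\varepsilon$, gives $\|R(Y(0))\|\le\varepsilon+O(\delta)$. This is at most $2\varepsilon$ for small $\delta$. ∎

### C. Realization by one subsystem

We assign a separate time scale to each segment of $\chi$.

**Theorem 2.** *There is an absolute constant $n_0$ for which the following can be computed from $\mathfrak M$: rationals $\delta_1\in(0,1)$ and $w_1\in[1/2,1)$, and a rational single-input quadruple $(A_0,A_1,B,K_0)$ of order $n_0$, with $A_1$ nilpotent and*
$$
K_0A_1=B^\top A_1=0,\qquad K_0B=0,\qquad B^\top B=1. \tag{9}
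$$
*Let $(a_i^\circ,b_i^\circ)$ be the loop polynomials of $(A_0-iA_1,K_0)$, $i\in\mathcal I$. Call a pair $(a,b)$ of diagonal matrices of real polynomials* admissible *if $b(0)=0$ and their entries in each sector $i$ are within $\delta_1$ of $a_i^\circ,b_i^\circ$ on $\mathbb D$. Every admissible pair has the following properties.*

1. *If $Y$ passes with tolerance $\varepsilon/6$, $\|Y\|\le k$, and $\|Z-DYD\|\le\delta$, then $a(w)-b(w)Z$ is invertible on $\mathbb D$.*
2. *Suppose that $\mathfrak M$ does not halt. If $Z(w)$ is a continuous family of block matrices on $[0,w_1]$ with $\|Z(w)-Z(0)\|\le\delta$, then $a(w)-b(w)Z(w)$ is singular for some $w\in[0,w_1]$.*

*Proof.* For a rational $\kappa\in(0,1/2]$, define
$$
h_j(\zeta)=\frac{\kappa^{2j}\zeta}{1-(1-\kappa^{2j})\zeta},\qquad \Gamma(\zeta)=\chi_0+\sum_{j=1}^\nu h_j(\zeta)(\chi_j-\chi_{j-1}).
$$
With $\xi=1/\zeta-1$, we have $h_j=\kappa^{2j}/(\xi+\kappa^{2j})$. On $\mathbb D$ we have $|\xi+\kappa^{2j}|\ge\kappa^{2j}$, so $|h_j|\le1$. Moreover, $|h_j|\le2\kappa$ if $|\xi|\ge\kappa^{2j-1}$, and $|1-h_j|\le\kappa$ if $|\xi|\le\kappa^{2j+1}$.

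Call $\kappa^{2j+1}\le|\xi|\le\kappa^{2j-1}$ the $j$th window, extending the first window to $\infty$ and the last to $0$. In window $j$,
$$
\Gamma(\zeta)=\chi_{j-1}+h_j(\zeta)(\chi_j-\chi_{j-1})+O(\kappa).
$$
So every point of $\Gamma(\mathbb D)$ is within $O(\kappa)$ of a disk.

As $\zeta$ increases from $0$ to $\zeta_1=1/(1+\kappa^{2\nu+1})$, the windows are crossed in order. In window $j$, the function $h_j$ increases from $O(\kappa)$ to $1-O(\kappa)$. Hence there is a continuous $\zeta(t)\in[0,\zeta_1]$ with $\zeta(0)=0$ and $\Gamma(\zeta(t))=\chi(t)+O(\kappa)$. Fix $\kappa$ so that both errors are at most $\delta/2$.

Write $\Gamma=(\alpha_i(\zeta),\beta_i(\zeta))_i$ and $\Omega(\zeta)=\prod_j\big(1-(1-\kappa^{2j})\zeta\big)$. With $\zeta=w^{k+1}$, set
$$
a_i^\circ(w)=\Omega(\zeta)\alpha_i(\zeta),\qquad b_i^\circ(w)=\sigma_i^{-2}\Omega(\zeta)\beta_i(\zeta).
$$
Let $a^\circ(w,\lambda)$ and $b^\circ(w,\lambda)$ have degree less than $k$ in $\lambda$ and take these values at $\lambda=i\in\mathcal I$. Then $1-a^\circ$ and $b^\circ$ are combinations of monomials $\lambda^lw^j$ with $l<k$ and $k+1\le j\le(k+1)\nu$.

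Take states $x_{l,j}$, for $0\le l<k$ and $l<j\le(k+1)\nu$, with
$$
x_{0,1}^+=u,\qquad x_{l,l+1}^+=\lambda x_{l-1,l}\quad(l\ge1),\qquad x_{l,j}^+=x_{l,j-1}\quad(j\ge l+2).
$$
Write this as $x^+=(A'-\lambda A_1)x+Bu$. Both $A'-\lambda A_1$ and $A_1$ are nilpotent. With $w$ as the unit delay, the transfer function from $u$ to $x_{l,j}$ is $\lambda^lw^j$.

Choose rows $F_0,K_0$ whose outputs have transfer functions $1-a^\circ$ and $b^\circ$, using only states with $j\ge k+1$. Put $A_0=A'+BF_0$. Then (9) holds, and for every scalar $y$,
$$
\det\big(I-w(A_0-\lambda A_1+yBK_0)\big)=a^\circ(w,\lambda)-y\,b^\circ(w,\lambda).
$$
Thus $a^\circ,b^\circ$ are the loop polynomials of $(A_0-\lambda A_1,K_0)$.

Finally, let $\delta_1=\frac{\delta}{2\sigma^2}\prod_j\kappa^{2j}$, and choose a rational $w_1\in[1/2,1)$ with $w_1^{k+1}\ge\zeta_1$. Since $|\Omega|\ge\prod_j\kappa^{2j}$ on $\mathbb D$, an admissible pair yields a pair $(\alpha,\beta)=(a,D^2b)/\Omega$ that is $\delta/2$-close to $\Gamma(w^{k+1})$. Also,
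$$
D(a-bZ)D^{-1}=\Omega\cdot\big(\alpha-\beta D^{-1}ZD^{-1}\big),\qquad\|D^{-1}\|\le1 .
$$
Part 1 now follows from the first part of Lemma 4. If part 2 failed, the second part of Lemma 4 would apply along $w=\zeta(t)^{1/(k+1)}$ and contradict Lemma 1. ∎

## V. Undecidability Results for LIMASs

We treat a given gain first, and then show how one additional physical eigenvalue can fix a free gain.

### A. Given gain

**Theorem 3** (Existence of a Consensus Network). *There are an absolute constant $n_1$ and an algorithm that maps $\mathfrak M$ to a rational single-input quadruple $(A,A_p,B,K)$ of order $n_1$ and a rational $\varrho>1$ such that:*

1. *If $\mathfrak M$ halts, the LIMAS reaches consensus for some connected graphs $\mathcal G_p,\mathcal G_c$.*
2. *Otherwise, $M(X,L)$ has a real eigenvalue at least $\varrho$ for all real symmetric $X,L$ of any common order.*

*Proof.* Choose a rational $r_0\in(0,1/2)$ such that, for $|\lambda-i|\le r_0$, the polynomials $a^\circ(\cdot,\lambda),b^\circ(\cdot,\lambda)$ are within $\delta_1$ of $a_i^\circ,b_i^\circ$ on $\mathbb D$. Let $\mu=3\omega$ and $\varrho=1/w_1$, and start from
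$$
A=A_0-\mu BK_0,\qquad A_p=A_1,\qquad K=K_0 .
$$
Append to $A-\lambda A_p$ the decoupled block
$$
y^+_{(j+1)\bmod 2k}=\frac2{r_0}\big(\lambda-\lfloor j/2\rfloor\big)y_j,\qquad 0\le j<2k,
$$
and extend $B$ and $K$ by zeros. This block is affine in $\lambda$, with characteristic polynomial $z^{2k}-(2/r_0)^{2k}\prod_{i\in\mathcal I}(\lambda-i)^2$. It is nilpotent for $\lambda\in\mathcal I$. If $\lambda$ is farther than $r_0$ from $\mathcal I$, it has a real eigenvalue greater than $2\ge\varrho$.

Suppose that $\mathfrak M$ halts. Apply Lemma 2 with $p=k$ and $\lambda_i=i$, and take $\mathcal G_p=m\mathcal H$ and $\mathcal L_c=\mu\Pi+W$. This matrix has zero row sums and negative off-diagonal entries, so it is the Laplacian of a connected graph. By (1) with $Z=\tilde W$ and by Theorem 2, the closed loop is Schur stable. Joining the clusters with $m-1$ sufficiently light physical edges preserves stability.

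Suppose that $\mathfrak M$ does not halt. If an eigenvalue of $X$ is farther than $r_0$ from $\mathcal I$, the appended block gives the claim. Otherwise, diagonalize $X$ orthogonally and assign the eigenvalues within $r_0$ of $i$ to sector $i$. For the original $n_0$ states, (1) holds with an admissible pair and $Z=L-\mu I$. By Theorem 2, it has a zero in $(0,w_1]$. The reciprocal of this zero is the required eigenvalue. ∎

**Corollary 1.** *For single-input subsystems of order $n_1$:*

1. *Problem 1 is equivalent to the halting problem. So is its continuous-time version, in which $M$ must be Hurwitz.*
2. *No algorithm computes the infimum of $\rho(M)$ over all networks to a prescribed accuracy.*
3. *For every computable function $f$, some positive instance, described by $\ell$ bits, has the following property. In every network reaching consensus, every nonzero common invariant subspace of $\tilde{\mathcal L}_p$ and $\tilde{\mathcal L}_c$ has dimension greater than $f(\ell)$. In particular, $N>f(\ell)$.*

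*Proof.* Part 1 follows from Theorem 3 and Remark 1. In continuous time, replace $A$ by $A-I$, which replaces $M$ by $M-I$. For part 2, the infimum is less than $1$ if $\mathfrak M$ halts and at least $\varrho$ otherwise. If part 3 failed for some $f$, then $\mathfrak M$ would halt exactly when $M(X,L)$ is Schur stable for some symmetric $X,L$ of order at most $f(\ell)$. This is decidable by [19]. ∎

**Remark 2.** Dense graphs are not needed. By [20], for each $\theta\in(0,1)$, a graph with Laplacian $\mathcal L$ has a reweighted subgraph with $O(N/\theta^2)$ edges whose Laplacian lies between $(1-\theta)\mathcal L$ and $(1+\theta)\mathcal L$. For $\theta=\delta/(4\omega)$, this changes $\mathcal L_c$ by at most $\delta$, which Theorem 2 allows. Both graphs in Theorem 3 can thus have average degree below a number computed from $\mathfrak M$.

### B. Free gain

**Theorem 4** (Consensusability of Repeated Clusters). *An algorithm maps $\mathfrak M$ to a rational single-input triple $(A,A_p,B)$ of order $n_0$, a connected graph $\mathcal H$ on $k+1$ nodes with rational weights and eigenvalues, and a rational $\gamma>1$. The pair $(A-\lambda A_p,B)$ is controllable for every Laplacian eigenvalue $\lambda$ of $\mathcal H$, and:*

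1. *If $\mathfrak M$ halts, the LIMAS with $\mathcal G_p=m\mathcal H$ is consensusable for some $m$ and some $\mathcal G_c$ with $\gamma_c=\gamma$.*
2. *Otherwise, it is not consensusable for any $m$ and any $\mathcal G_c$ with $\gamma_c\le\gamma$.*

*Hence Problem 2 is equivalent to the halting problem, for a fixed subsystem order and a fixed cluster size. The same holds with the constraint $\gamma_c\le\gamma$.*

*Proof.* Write $n=n_0$. We choose, in this order, a small $\eta\in(0,1)$, a large $\mu>2\omega(k+2)$, matrices $\hat A_1,\hat A_0$ close to $A_1,A_0$, and a large $\lambda_*>k$, all rational. The constants $C_0,\dots,C_3,c_4$ below are computable from $\mathfrak M$ alone, so the requirements placed on these parameters are not circular.

*Construction.* Put $K_1=K_0+\eta B^\top$. By (9), $K_1B=\eta$ and $K_1A_1=0$. Extend $B$ by a rational basis of $\ker K_1$ so that the nilpotent matrix $A_1$ becomes strictly lower triangular. Replacing the zero subdiagonal entries by small nonzero ones gives a nilpotent $\hat A_1$ with $K_1\hat A_1=0$ and $(\hat A_1,B)$ controllable.

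Choose $\hat A_0$ so that $(\hat A_0-i\hat A_1,B)$ is controllable for all $i\in\mathcal I$, which holds generically. Set
$$
A=\hat A_0-\mu BK_1,\qquad A_p=\hat A_1+\hat A_0/\lambda_*,\qquad\gamma=\frac{\mu+\omega}{\mu-\omega}.
$$
Let $\mathcal H$ have eigenvalues $\lambda_i=i$ for $i\in\mathcal I$, and $\lambda_k=\lambda_*$.

Put $\mathsf A_i=\hat A_0-\lambda_iA_p$, and let $(\hat a_i,\hat b_i)$ be the loop polynomials of $(\mathsf A_i,K_1)$. Since $\mathsf A_k=-\lambda_*\hat A_1$, we have $\hat a_k=1$ and $\hat b_k=\eta w$. For $i\in\mathcal I$, we require $\hat a_i,\hat b_i$ to be within $\delta_1/2$ of $a_i^\circ,b_i^\circ$ on $\mathbb D$. This holds if $\eta$, the two perturbations, and $1/\lambda_*$ are small. All these polynomials are then bounded on $\mathbb D$ by a constant $C_0$. For large $\lambda_*$, all pairs $(\mathsf A_i,B)$ are controllable, and hence so are the pairs $(A-\lambda_iA_p,B)$.

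*The halting case.* Apply Lemma 2 with $p=k+1$. Since $m$ is even, there are orthogonal vectors $v,v'$ with entries $\pm1/\sqrt m$. Take $K=K_1$ and
$$
\mathcal L_c=\mu\Pi+W+\omega\,\phi_k\phi_k^\top\otimes(vv^\top-v'v'^\top).
$$
The row sums vanish, and the off-diagonal entries are at most $(2\omega(k+2)-\mu)/N<0$. The extreme eigenvalues of $\tilde{\mathcal L}_c$ are $\mu\pm\omega$, so $\gamma_c=\gamma$.

The determinant (1) has two factors. The one from the sectors in $\mathcal I$ has no zero in $\mathbb D$, by Theorem 2. The one from sector $k$ is $1-\eta^2\omega^2w^2$, which has none if $\eta\omega<1$.

*The nonhalting case.* Suppose that some $K$ yields consensus with $\gamma_c\le\gamma$. After rescaling $\mathcal L_c$ and $K$ reciprocally, we have $\tilde{\mathcal L}_c=\mu I+Z$ with $\|Z\|\le\omega$. Use the eigenspaces of $\tilde{\mathcal L}_p$ as sectors. Sector $0$ has size $m-1$ and is ignored if empty. The others have size $m$.

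With $F=\mu(K-K_1)$, the closed loop is $M=\operatorname{diag}(\mathsf A_i+BF)+Z\otimes BK$, each block being repeated according to the size of its sector. Its loop polynomials are
$$
a_i=\hat a_i-f_i,\qquad b_i=\hat b_i+f_i/\mu,\qquad f_i=wF\operatorname{adj}(I-w\mathsf A_i)B .
$$

*Step 1: the $f_i$ are bounded.* Put $Q=I+Z/\mu$. Then
$$
a-bZ=(I-f+E)Q,\qquad E=(\hat a-I-\hat bZ-Z/\mu)Q^{-1}.
$$
Since $\hat a(0)=I$ and $\hat b(0)=0$, Schwarz's lemma gives $\|E(w)\|\le C_1(|w|+1/\mu)$ on $\mathbb D$, for some $C_1\ge1$. Set
$$
\bar n=n(k+1),\qquad\vartheta=(4\bar n+5)^{-n},\qquad r_1=\vartheta/(6C_1),
$$
and require $\mu>3C_1/\vartheta$.

The polynomials $1-f_i$ equal $1$ at the origin, have degree at most $n$, and have at most $\bar n$ roots in total. Some $r_2\in[r_1,2r_1]$ therefore differs from every root modulus by at least $r_1/(2\bar n+2)$. On $|w|=r_2$, each root $w_0$ satisfies $|1-w/w_0|\ge1/(4\bar n+5)$. Hence $|1-f_i|\ge\vartheta>\|E\|$ on this circle.

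Thus $I-f+tE$ is invertible on the circle for all $t\in[0,1]$. By the argument principle, $\det(I-f)$ has as many zeros inside it as $\det(I-wM)$, namely none. All roots of the $1-f_i$ therefore have modulus greater than $r_1$, and
$$
|f_i|\le C_2:=1+(1+1/r_1)^n\quad\text{on }\mathbb D .
$$

*Step 2: $F$ is almost a multiple of $K_1$.* We have
$$
f_k(w)=\sum_{j=0}^{n-1}(-\lambda_*)^jF\hat A_1^jB\,w^{j+1}.
$$
Cauchy's estimates give $|FB|\le C_2$ and $|F\hat A_1^jB|\le C_2/\lambda_*$ for $j\ge1$.

Put $c=FB/\eta$ and $\Delta=F-cK_1$. Then $\Delta B=0$ and $\Delta\hat A_1^jB=F\hat A_1^jB$ for $j\ge1$. Controllability of $(\hat A_1,B)$ gives $\Delta=O(1/\lambda_*)$. The matrices $\mathsf A_i$, $i\in\mathcal I$, stay bounded as $\lambda_*\to\infty$. So we can choose $\lambda_*$, independently of $m,K,Z$, such that $|f_i-c\hat b_i|\le\delta_1/4$ on $\mathbb D$ for $i\in\mathcal I$.

Require also $\mu\ge4C_2^2/(\eta\delta_1)$. Since
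$$
a_i+cb_i=\hat a_i-(f_i-c\hat b_i)+cf_i/\mu,\qquad b_i=\hat b_i+f_i/\mu,
$$
the pair $(a+cb,b)$, restricted to the sectors in $\mathcal I$, is admissible. In addition, $|b_k|\le2\eta$ on $\mathbb D$.

*Step 3: sector $k$ can be eliminated.* Let $w\in[0,w_1]$. Stability of $M$ gives $|\det(I-wM)|\ge(1-w_1)^{\bar nm}$. A row of $a-bZ$ in sector $i$ has Euclidean norm at most $|a_i|+\omega|b_i|$, which is at most $C_3:=(C_0+C_2)(1+\omega)$. Sector $k$ has $m$ rows, and the others have at most $km$ in total. Hadamard's inequality therefore yields
$$
|a_k|+\omega|b_k|\ge c_4:=(1-w_1)^{\bar n}/C_3^k .
$$

Require $4\eta\omega^2\le c_4\delta$. Then $\omega|b_k|\le c_4/4$, so $a_kI-b_kZ_{kk}$ has an inverse of norm at most $2/c_4$. Its Schur complement in $a-bZ$ is $(a+cb)-b\hat Z(w)$, on the sectors in $\mathcal I$, where
$$
\hat Z(w)=cI+Z_{\mathcal{II}}+b_kZ_{\mathcal Ik}(a_kI-b_kZ_{kk})^{-1}Z_{k\mathcal I}.
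$$
This family is continuous and symmetric, and $\|\hat Z(w)-\hat Z(0)\|\le4\eta\omega^2/c_4\le\delta$. By Theorem 2, the Schur complement is singular somewhere in $[0,w_1]$. This contradicts the stability of $M$.

The final assertions follow from Remark 1. ∎

### C. Discussion of the results

For commuting Laplacians, a region in the $(\lambda_p,\lambda_c)$ plane describes all networks that reach consensus, and two agents witness that it is nonempty. Corollary 1 excludes a counterpart in which eigenvalue pairs are replaced by blocks of computably bounded size. For some subsystems, the block diagonalization of [6] leaves only extremely large blocks on every network that reaches consensus. The gap between $1$ and $\varrho$ shows that the obstruction is not a borderline case of stability.

The necessary condition in [3, Theorem 4] depends on the subsystem matrices, the physical eigenvalues, and $\gamma_c$. Consider any decidable condition on these data that is necessary for consensusability without commutation, for networks of all sizes. By our Theorem 4, it accepts some instance of Problem 2 for which no number of clusters and no communication graph with the given eigenratio works. A computable hierarchy of increasingly strong necessary conditions has the same defect, because the negative instances are not recursively enumerable.

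These results leave room for sufficient conditions and for exact tests on a specified network. The subsystems constructed here have large order and widely separated time scales. We make no claim about low-order models, such as the microgrid in [3].

## VI. Conclusions and Future Perspectives

We studied LIMASs with undirected weighted graphs, without assuming that the Laplacians commute. For single-input subsystems of a fixed order, the existence of a network that reaches consensus under a given gain is equivalent to the halting problem. The same holds for consensusability of repeated clusters under a prescribed eigenratio, even when all physical modes are controllable.

The smallest subsystem order at which undecidability appears is not determined here. Other open questions are whether Problem 2 remains undecidable without an eigenratio constraint, and what happens for directed graphs.
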